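# When pair correlations overtake collective inference of gene networks: A rigorous analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regulators of a gene can be inferred one at a time, from pair correlations, or collectively, from a Gibbs ensemble of diluted ternary perceptrons. This paper asks whether the collective method keeps its advantage when data become abundant. We use the artificial data of Braunstein, Pagnani, Weigt and Zecchina, with $N$ candidate regulators, $M=\alpha N$ patterns and any positive amount of noise or heterogeneity. We prove that the order of the two methods is reversed. The prediction error of pair correlations is exponentially small in $\alpha$. That of the exact Gibbs marginals is at least $\exp(-C\alpha^{3/4})$ at every fixed positive temperature and dilution, and at least $\alpha^{-C}$ if the true dilution is used. For ground states we obtain sharp constants. At best they misclassify a fraction of order $(\ln\alpha/\alpha)^2$ of the genes, and they need order $N^{3/2}\ln N$ patterns for perfect reconstruction, while order $N\ln N$ suffices for pair correlations.

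## I. Introduction

The expression of a gene is controlled by several transcription factors, some activating and some repressing. Expression profiles record only the outcome of their joint action. It is therefore tempting to assume that an algorithm which models this action will use the data better than one which examines each candidate separately.

Both kinds of algorithm are in use. Relevance networks [1] and ARACNe [2] start from the correlations of gene pairs. Braunstein, Pagnani, Weigt and Zecchina [3,4] instead weigh every sparse vector of ternary couplings by the number of patterns it fails to explain. They then rank genes by their marginal probability of being coupled, which they estimate by belief propagation (BP). Their replica analysis [4] favours this collective method, even for noisy data and couplings of unequal strength. It also shows that one does best by allowing slightly too few links, and that this optimum drifts towards the true number as the data set grows.

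Does the advantage persist for large data sets, and does the true dilution eventually become the right choice? In this paper we show the following.

- *(i)* At any fixed positive temperature and dilution, pair correlations eventually give the better ranking (Theorem 3).
- *(ii)* At the true dilution, the error of the collective ranking decays no faster than a power law (Theorem 3).
- *(iii)* No dilution gives ground states an error below an explicit multiple of $(\ln\alpha/\alpha)^2$. Perfect reconstruction has a sharp threshold of order $N^{3/2}\ln N$ (Theorems 1 and 2).

These results have a common cause. Similar coupling vectors disagree only on patterns close to their decision boundary. An ensemble of similar vectors therefore chooses between genes using a small fraction of the data.

Slow learning by error counting has been seen before. Replica calculations for discrete perceptrons with unrealisable or stochastic rules predict power-law learning curves [5,6], and the scale $(\ln\alpha/\alpha)^2$ should be credited to this line of work, in particular to Uezu [6]. For continuous couplings, minimising the error count is Manski's maximum-score method [7]. It converges at a cube-root rate [8], and upper and minimax bounds are known in growing dimension [9]. To our knowledge, neither a proof of the discrete law nor the $N^{3/2}\ln N$ threshold has appeared. Moreover, those works concern single vectors. Averaging over an ensemble can cancel the errors of its members, so the ranking requires a separate argument.

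Our analysis of ground states follows the random-energy picture [10], with Frieze's combination of second moments and concentration [11]. For the ranking we combine the cavity step of adding one pattern [12] with two changes of measure.

Section II sets up the problem, and Sec. III describes the algorithms. Section IV contains the statements and proofs. The last section discusses what remains open.

## II. The network inference problem

We use the data generator of [4]. The inputs $x^1,\dots,x^M$ are independent and uniform on $\{\pm1\}^N$, with $M=\alpha N$ and $\alpha\ge1$. The outputs are
$$x_0^\mu={\rm sign}(J^0\cdot x^\mu+\eta^\mu),$$
where the $\eta^\mu$ are independent centred Gaussians of variance $\gamma N$.

The vector $J^0$ has $K_1$ *weak* entries $\pm1$ and $K_2$ *strong* entries $\pm2$. These $K=K_1+K_2$ genes are the *links*. All other entries vanish, and we call those genes *irrelevant*. We assume $K_a/N\to k_a$, with $k_1>0$ and $\kappa=k_1+k_2<1$, and put
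$$k^0=k_1+4k_2+\gamma,\qquad \Delta=\sqrt{k_1k_2+\kappa\gamma}.$$
Throughout we assume $\Delta>0$. This is exactly the unfeasible case of [4]: there is heterogeneity or noise.

The aim is to find $J^*={\rm sign}\,J^0\in\{0,\pm1\}^N$. After changing signs of inputs we may take $J^0\ge0$.

The variables $z^\mu=x_0^\mu x^\mu$ are independent, with law
$$P(z)=2^{-N}\,[1+f(J^0\cdot z)],\qquad f(T)=\mathbb E\,{\rm sgn}(T+\eta),\quad {\rm sgn}\,0=0. \tag{1}$$
The Hamiltonian of a ternary vector $J$ counts its errors:
$$H(J)=\sum_{\mu=1}^M\theta_J(z^\mu),\qquad \theta_J(z)=\mathbf 1\{J\cdot z\le0\}.$$

## III. Inference algorithms

### A. Pair correlations

Genes are ranked by $|C_i|$, where $C_i=M^{-1}\sum_\mu z_i^\mu$. Cutting this list at a threshold and keeping the signs gives a ternary classification.

### B. The ensemble of coupling vectors

In [4], a diluting field is adjusted to hold the number of non-zero couplings near a chosen value. We impose this value exactly. Let $\mathcal S_L$ be the set of ternary vectors with $L$ non-zero entries. Its *ground states* are the minimisers of $H$ on $\mathcal S_L$.

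For a set $\mathcal C$ of vectors, put $Z(\mathcal C)=\sum_{J\in\mathcal C}e^{-\beta H(J)}$. The Gibbs measure on $\mathcal C$ is $e^{-\beta H}/Z(\mathcal C)$. The collective method ranks gene $i$ by the Gibbs probability $p_i$, on $\mathcal S_L$, that $J_i\ne0$. We study these exact marginals, and not their BP approximation.

### C. Measuring the quality

For a single vector, let $n(J)$ be the number of genes with $J_i\neq J_i^*$.

For a ranking, we use the prediction error of [4], the area above the precision–recall curve. If $F_r$ irrelevant genes precede the $r$-th link, it is
$$\Omega=\frac1K\sum_{r=1}^K\frac{F_r}{r+F_r}. \tag{2}$$
Ties may be broken arbitrarily.

## IV. A rigorous analysis of the algorithmic performance

How fast do these errors vanish? We first treat pair correlations, then the energy landscape and its ground states, and finally the marginals.

Positive constants $c,C$ depend only on the generator and on the numbers $\nu_0,\beta_0$ introduced below. "With high probability" refers to $N\to\infty$. The symbols $\mathbb P_x,\mathbb E_x$ refer to a uniform $x$ and an independent $\eta$, and $|\cdot|$ is the Euclidean norm.

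### A. Pair correlations

Irrelevant genes have $\mathbb Ez_i=0$. For links, (1) and the local limit theorem give, as in [4],
$$\mathbb Ez_i=(1+o(1))\,J_i^0\sqrt{2/(\pi k^0N)}.$$
Let $m_1$ be the smallest of these means. Call gene $i$ *deviant* if $|C_i-\mathbb EC_i|\ge m_1/2$. By Hoeffding's inequality, the number $V$ of deviant genes satisfies, for large $N$,
$$\mathbb EV\le2Ne^{-Mm_1^2/8}\le2Ne^{-\alpha/(13k^0)}. \tag{3}$$
Cutting the list at $m_1/2$ misclassifies only deviant genes. Hence $M\ge14k^0N\ln N$ gives perfect reconstruction with high probability.

A link that is not deviant has $F_r\le V$. Since $V/(r+V)\le\frac12\sqrt{V/r}$, we get $\Omega\le V/K+\sqrt{V/K}$. Thus
$$\mathbb E\,\Omega_{\rm pair}\le Ce^{-\alpha/(26k^0)}. \tag{4}$$

### B. The effect of a single pattern

Define the error and disagreement probabilities
$$e(J)=P(\theta_J=1),\qquad D(J,J')=P(\theta_J\ne\theta_{J'}).$$

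**Lemma 1.** *Fix $\nu_0>0$. The following hold for large $N$, uniformly in $L\ge\nu_0N$ and $J,J'\in\mathcal S_L$.*

*(a) We have $c\le e(J)\le1-c$, and*
$$e(J)=\frac1\pi\arccos\frac{J\cdot J^0}{\sqrt{k^0LN}}+o(1),\qquad D(J,J')=\frac1\pi\arccos\frac{J\cdot J'}L+o(1).$$

*(b) For all $m$ and $s$, $\ \mathbb P_x(J\cdot x=m,\ |J^0\cdot x+\eta-s|\le2)\le C/N$.*

*Proof.* (a) Pass to a subsequence along which the covariances converge. Then $(J\cdot x,\,J'\cdot x,\,J^0\cdot x+\eta)/\sqrt N$ tends to a centred Gaussian vector with non-degenerate marginals, and (1) gives both formulae.

The first cosine stays away from $\pm1$ because $|J^0-\lambda J|^2+\gamma N\ge cN$ for every real $\lambda$. Indeed, if $\gamma=0$ then $k_1,k_2>0$, and $|\lambda|$ cannot be close to both $1$ and $2$.

(b) If $\gamma>0$, use $\mathbb P_x(J\cdot x=m)\le C/\sqrt N$ and the bound $C/\sqrt N$ on the density of $\eta$.

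If $\gamma=0$, sort the genes into classes according to the vector $(J_i,J_i^0)$. There is a class of size at least $cN$ with $J_i\ne0$, one with $J_i^0=1$, and one with $J_i^0=2$. The first vector cannot be parallel to both others. Fix the spins outside two large non-parallel classes. The event leaves at most five possibilities for the two class sums, each of probability at most $C/N$. ∎

Near $J^*$ we need more precision. For $J\in\mathcal S_L$ define the *cost*
$$d(J)=2(J^*-J)\cdot J^0+L-K.$$
It is a sum over misclassified genes:

| Error | False link | Weak link missed | Strong link missed | Weak link reversed | Strong link reversed |
|---|---|---|---|---|---|
| Cost | 1 | 1 | 3 | 4 | 8 |

In particular, $|L-K|\le n(J)\le|J-J^*|^2\le d(J)$.

**Lemma 2.** *If $J,J'\in\mathcal S_L$ have costs $o(N)$, then*
$$e(J)-e(J')=\frac{d(J)-d(J')+o(|J-J'|^2)}{2\pi\Delta N}, \tag{5}$$
$$D(J,J')=(1+o(1))\,\frac{\mathbb E_x|(J-J')\cdot x|}{\sqrt{2\pi\kappa N}}. \tag{6}$$
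*Moreover, $D(J,J^*)\le C\sqrt{d(J)/N}$.*

*Proof.* Let $I$ be the set of genes at which $J$ or $J'$ differs from $J^*$. Let $V_1,V_2$ be the sums of $x_i$ over the weak and strong links outside $I$. Put $U=V_1+V_2$ and $T=U+V_2+\eta$. For $m,s=o(\sqrt N)$, with $m$ of the parity of $U$,
$$\mathbb P_x(U=m)=\frac{2+o(1)}{\sqrt{2\pi\kappa N}},\qquad \mathbb P_x(U=m,\ T\in[s,s+2])=\frac{4+o(1)}{2\pi\Delta N}. \tag{7}$$
Here endpoints carry weight $1/2$.

For $\gamma=0$, the interval contains lattice points of total weight one, and (7) is the de Moivre–Laplace formula for $V_1$ and $V_2$. For $\gamma>0$, note that given $U=m$, the variable $V_2/\sqrt N$ is asymptotically centred Gaussian with variance $k_1k_2/\kappa$. Convolving with the density of $\eta$ gives (7). In both cases $\mathbb E_x[{\rm sgn}(T-s)\mid U=m]=o(1)$. For arbitrary $m,s$, the two probabilities in (7) are $O(N^{-1/2})$ and $O(N^{-1})$.

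Condition on the spins in $I$, and write $J\cdot x=U+u$ and $J'\cdot x=U+u'$. The number $u-u'$ is even. The difference $\theta_J-\theta_{J'}$ equals $-{\rm sgn}(u-u')$ for exactly $|u-u'|/2$ integers $U$ of the right parity, and vanishes otherwise. With (1) and (7) this gives (6). The same count, with the upper bound for (7), gives the estimate of $D(J,J^*)$.

For (5), there is a signed permutation $g$ with $g^2=1$ and $gJ=J'$ which moves only genes where $J\neq J'$. It reverses the entries of opposite sign, and pairs the genes used only by $J$ with those used only by $J'$. The substitution $x\to gx$ gives
$$e(J)-e(J')=\tfrac12\,\mathbb E_x\big[(\theta_J-\theta_{J'})\,\big({\rm sgn}(T+t)-{\rm sgn}(T+t')\big)\big],$$
where $t,t'$ are the contributions of $I$ to $J^0\cdot x$ and $(gJ^0)\cdot x$. The second factor equals $2\,{\rm sgn}(t-t')$ on $|t-t'|/2$ consecutive intervals of length two. By (7), the main term is
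$$-\frac{\mathbb E_x[(u-u')(t-t')]}{2\pi\Delta N}=-\frac{2(J-J')\cdot J^0}{2\pi\Delta N}=\frac{d(J)-d(J')}{2\pi\Delta N}.$$

In both calculations, $u,u',t,t'$ are $o(\sqrt N)$ outside an event of probability $o(1)$. By Khintchine's inequality, $u-u'$ and $t-t'$ have $L^4$ norms $O(|J-J'|)$, and $\mathbb E_x|u-u'|\ge c|J-J'|$. The Cauchy–Schwarz inequality therefore absorbs the exceptional event into the stated errors. ∎

### C. Characterising the energy landscape

The law $P$ is invariant under permutations of the weak links, permutations of the strong links, and signed permutations of the irrelevant genes. An *orbit* $O$ of this group is specified by the numbers of errors of the five types. Thus $L$, $n$, $d$ and $e$ are constant on $O$. We call $O$ *light* if it has only errors of cost one, so that $d=n$.

Let $a_n=\mathbb E|x_1+\dots+x_{2n}|=2n\,4^{-n}\binom{2n}n$. Then $a_2=3/2$, $a_n\ge\sqrt n$ and $a_n\sim2\sqrt{n/\pi}$. Since $a_{n+1}/a_n=1+1/(2n)$, induction on $n$ gives
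$$\frac{a_m}{a_n}\ge\frac{2m}{m+n},\qquad 0\le m\le n. \tag{8}$$

Let $a(O)$ be the average of $\mathbb E_x|(J-J')\cdot x|$ over independent uniform $J,J'\in O$. The average of $|J-J'|^2$ is at most $2d$. The $L^1$ Berry–Esseen bound [13] gives $\mathbb E_x|v\cdot x|\le\sqrt{2/\pi}\,|v|+C\max_i|v_i|$. Hence
$$a(O)\le\bar a(d):=\min\big\{\sqrt{2d},\ 2\sqrt{d/\pi}+C\big\}.$$
In a light orbit with $n=o(N)$, two random members share on average $o(n)$ misclassified genes, so $a(O)=(1+o(1))a_n$. We set $\hat a=a_n$ for light orbits and $\hat a=\bar a(d)$ otherwise. In both cases $\sqrt d\le\hat a\le\bar a(d)$.

For $L$ close to $K$, fix a light vector $J_L\in\mathcal S_L$ of cost $|L-K|$. Put
$$b=\frac{\alpha}{2\pi\Delta},\qquad \tau=\frac M{\sqrt{2\pi\kappa N}},\qquad \ell(n)=\ln\frac Nn,$$
$$E_L=H(J^*)+M[e(J_L)-e(J^*)]-b|L-K|.$$

**Lemma 3.** *For every $\varepsilon>0$ there are $\varepsilon_0\in(0,1/3)$ and $\alpha_0$ with the following property. For any $\alpha=\alpha(N)\ge1$, with high probability, the statements below hold for all $L$ with $|L-K|\le\varepsilon_0N/2$.*

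*(a) Every orbit $O\subset\mathcal S_L$ with $d\le\varepsilon_0N$ satisfies*
$$\min_OH\ge E_L+(1-\varepsilon)\,bd-(1+\varepsilon)\sqrt{\tau\,\hat a\,n\,\ell(n)}.$$

*(b) If this orbit is light, then also*
$$\min_OH\le E_L+(1+\varepsilon)\,bn-(1-\varepsilon)\sqrt{\tau\,a_n\,n\,\ell(n)}.$$

*(c) If $\alpha\ge\alpha_0$, every $J\in\mathcal S_L$ with $d(J)>\varepsilon_0N$ has $H(J)\ge H(J_L)+c\,\varepsilon_0M$.*

We use three standard inequalities. Let $X$ be a sum of independent, centred, uniformly bounded variables, with variance $\sigma^2$.

- *Bernstein:* $\mathbb P(X\ge y)\le\exp[-y^2/(2\sigma^2+Cy)]$.
- *Kolmogorov* [14]: if $y/\sigma\to\infty$ and $y/\sigma^2\to0$, then $\mathbb P(X\ge y)\ge\exp[-(1+o(1))y^2/(2\sigma^2)]$.
- *Talagrand, in the form of Klein and Rio* [15]: let $X_{\max}$ be the maximum of finitely many sums $\sum_\mu\xi(z^\mu)$, with $\xi$ centred, $|\xi|\le1$, and each sum of variance at most $\sigma^2$. Then
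$$\mathbb P(|X_{\max}-\mathbb EX_{\max}|\ge y)\le2\exp\Big(-\frac{y^2}{2\sigma^2+4\,\mathbb EX_{\max}+3y}\Big). \tag{9}$$

*Proof of Lemma 3.* The orbit $\{J^*\}$ is trivial, so let $n\ge1$. In this proof, $o(1)$ refers to $N\to\infty$ and $d/N\to0$.

Let $\bar\theta$ be the average of $\theta_J$ over $O$. For $J\in O$,
$$H(J)=H(J^*)+M[e(J)-e(J^*)]+Y_O-X_J,$$
where $X_J=\sum_\mu(\bar\theta-\theta_J)(z^\mu)$, and $Y_O$ is $\sum_\mu(\bar\theta-\theta_{J^*})(z^\mu)$ minus its mean. By (5), applied to $J$ and $J_L$, the first two terms add up to $E_L+(1+o(1))bd$.

Put $S=n\ell(n)$, $\sigma^2=\tau\hat a/2$ and $G=\sqrt{2\sigma^2S}$. Then $S\to\infty$, and $S/\sigma^2\le C\sqrt{n/N}\,\ell(n)\to0$.

The $X_J$ are centred and have equal variances. Averaging over $J$ and using (6),
$${\rm Var}\,X_J=M\,\mathbb E[\bar\theta(1-\bar\theta)]=(1+o(1))\,\tau a(O)/2\le(1+o(1))\,\sigma^2,$$
with equality for light orbits. The last bound of Lemma 2 gives ${\rm Var}\,Y_O\le C\sigma^2$. Also $\ln|O|\le S+O(n)$, again with equality for light orbits.

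Write $X_{\max}=\max_OX_J$. Bernstein's inequality and a union bound give $\mathbb EX_{\max}\le(1+o(1))G$ and
$$\mathbb P\big(X_{\max}>(1+\tfrac\varepsilon2)G\big)+\mathbb P\big(|Y_O|>\tfrac\varepsilon2G\big)\le3e^{-c_\varepsilon S}. \tag{10}$$

Now let $O$ be light, and let $\mathcal N$ count the $J\in O$ with $X_J\ge G$. Kolmogorov's bound gives $\mathbb E\mathcal N\ge e^{-o(S)}$.

Suppose $J'$ misclassifies $m$ genes that $J$ classifies correctly. Then $J-J'$ has $2m$ entries $\pm1$, so $\mathbb E_x|(J-J')\cdot x|\ge a_m$ by Jensen's inequality. By (6) and (8),
$${\rm Var}(X_J+X_{J'})=4\,{\rm Var}\,X_J-M D(J,J')\le\Big(\frac{4n}{m+n}+o(1)\Big)\sigma^2.$$
Bernstein's inequality for this sum yields
$$\mathbb P(X_J\ge G,\ X_{J'}\ge G)\le e^{-S-m\ell(n)+o(S)}.$$
For given $J$, there are at most $4^n\binom Nm\le e^{m\ell(n)+O(n)}$ such vectors $J'$. Hence $\mathbb E\mathcal N^2\le e^{o(S)}$, and the second-moment inequality gives $\mathbb P(X_{\max}\ge G)\ge e^{-o(S)}$.

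As $G=o(\sigma^2)$, this is compatible with (9) only if $\mathbb EX_{\max}\ge(1-o(1))G$. A second use of (9) gives
$$\mathbb P\big(X_{\max}<(1-\tfrac\varepsilon2)G\big)\le2e^{-c_\varepsilon S}. \tag{11}$$

For small $\varepsilon_0$ and large $N$, (10) and (11) thus hold for all the relevant orbits with $d\le\varepsilon_0N$. At most $(n+1)^4$ orbits have a given $n$, and
$$\sum_{1\le n\le\varepsilon_0N}(n+1)^4(n/N)^{c_\varepsilon n}\to0$$
by dominated convergence. This proves (a) and (b).

In (c) we have $J\cdot J^0\le J_L\cdot J^0-\varepsilon_0N/4$. Lemma 1(a) gives $e(J)\ge e(J_L)+c\,\varepsilon_0$. By Hoeffding's inequality, with high probability $|H(J)-Me(J)|\le M/\sqrt\alpha$ for all $3^N$ vectors. The claim follows for large $\alpha_0$. ∎

### D. The performance of ground states

By Lemma 3, making $n$ errors costs an energy linear in $n$, while choosing them well gains an energy growing roughly like $n^{3/4}$. The two effects balance at
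$$n^*=\frac{81\pi^2\Delta^4}{2\kappa}\,N\Big(\frac{\ln\alpha}\alpha\Big)^2.$$

**Theorem 1.** *Let $\alpha\to\infty$, arbitrarily slowly, with $\alpha=o(\sqrt N\ln N)$. With high probability, simultaneously for all $L$, every ground state $J$ of $\mathcal S_L$ satisfies*
$$n(J)\ge(1-o(1))\,n^*.$$
*If $|L-K|\le n^*$, then $n(J)=(1+o(1))\,n^*$.*

*Proof.* Since $n(J)\ge|L-K|$, we may assume $|L-K|\le n^*$. We have $n^*\to\infty$, $n^*=o(N)$ and $\ell(n^*)\sim2\ln\alpha$. The definition of $n^*$ is equivalent to
$$\Big(\tau\cdot2\sqrt{n^*/\pi}\cdot n^*\cdot2\ln\alpha\Big)^{1/2}=\tfrac43\,bn^*.$$
The set $\mathcal S_L$ contains a light orbit with $n^*\le n\le n^*+2$. By Lemma 3(b),
$$\min_{\mathcal S_L}H\le E_L+bn^*\big(-\tfrac13+3\varepsilon\big).$$
By Lemma 3(c), a ground state has $d\le\varepsilon_0N$. Write $d=xn^*$ and $n=yn^*$, so that $0\le y\le x$. Then
$$\hat a\le2\sqrt{n^*/\pi}\,(\sqrt x+o(1)),\qquad n\ell(n)\le n^*\ell(n^*)\,(y+o(1)).$$
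Lemma 3(a) therefore gives
$$H(J)\ge E_L+bn^*\Big[(1-\varepsilon)x-\tfrac43(1+\varepsilon)\,x^{1/4}y^{1/2}-o(1)(1+x)\Big].$$
On $0\le y\le x$, the function $x-\frac43x^{1/4}y^{1/2}$ grows linearly at infinity. It attains its minimum $-\frac13$ only at $x=y=1$. Letting $\varepsilon\to0$ completes the proof. ∎

A minimiser of the energy plus any diluting term is a ground state of its own $\mathcal S_L$. The lower bound therefore covers every diluting field, even one chosen with knowledge of the data and of $J^0$. It should be compared with the exponential bound (3).

**Theorem 2.** *Let*
$$M^*=\frac{3\pi^{3/2}\Delta^2}{\sqrt{2\kappa}}\,N^{3/2}\ln N,$$
*and fix $\varepsilon>0$. If $M\ge(1+\varepsilon)M^*$, then with high probability $J^*$ is the only ground state of $\mathcal S_K$. If $N\le M\le(1-\varepsilon)M^*$, then with high probability it is not a ground state.*

*Proof.* Here $E_K=H(J^*)$, and all costs in $\mathcal S_K$ are even. Note that $3\tau\ln N/(4b^2)=M^*/M$.

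The only orbit with $d=2$ exchanges a weak link for a false one. It is light, and
$$\frac{\tau\,a_2\cdot2\,\ell(2)}{(2b)^2}=(1+o(1))\frac{M^*}M.$$
Every orbit with $d\ge4$ satisfies
$$\frac{\tau\,\hat a\,n\,\ell(n)}{(bd)^2}\le\sqrt{\frac2d}\;\frac{\tau\ln N}{b^2}\le\frac{2\sqrt2}3\,\frac{M^*}M.$$
Apply Lemma 3 with a tolerance much smaller than $\varepsilon$. Parts (a) and (c) give the first claim, and part (b) gives the second. ∎

### E. The performance of the ensemble

Can averaging over the ensemble repair these errors? We now keep $\alpha$ and $\beta$ fixed as $N\to\infty$. We take $L$ odd, which excludes $J\cdot z=0$, and assume $L/N\to\nu$. Define
$$\delta_1=\alpha^{-1/4}+\frac1{\beta\sqrt\alpha},\qquad \delta_2=\frac{\ln\alpha}\alpha+\sqrt{|\nu-\kappa|}+e^{-\beta\alpha/(5\pi\Delta)},\qquad \delta=\min(\delta_1,\delta_2).$$

**Theorem 3.** *Fix $\beta_0,\nu_0>0$. There are $C,\delta_0>0$ with the following property. If $\alpha\ge3$, $0<\beta\le\beta_0$, $\nu_0\le\nu<1$ and $\delta\le\delta_0$, then the ranking by Gibbs marginals satisfies*
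$$\liminf_{N\to\infty}\mathbb E\,\Omega\ \ge\ e^{-C\alpha\delta}.$$
*In particular, for large $\alpha$ this limit is at least*

- *$\exp(-C'\alpha^{3/4})$, for any fixed $\beta$ and $\nu$;*
- *$\alpha^{-C'}$, if $\nu=\kappa$ and $5\pi\Delta\,(\ln\alpha)/\alpha\le\beta\le\beta_0$.*

Both bounds eventually exceed the error (4) of pair correlations. In the proof we use that $\alpha\delta\ge1$, and that a small $\delta_0$ forces both $\alpha$ and $\beta\alpha$ to be large.

#### 1. Reduction to two genes

Fix a weak link $i$ and an irrelevant gene $j$. By (2), $\Omega\ge\sum_rF_r/(KN)$. Symmetry then gives $\mathbb E\Omega\ge c\,\mathbb P(p_j>p_i)$.

Let $\mathcal T\subset\mathcal S_L$ consist of the four classes $(J_i,J_j)=(\pm1,0),(0,\pm1)$. Let $\mathcal A$ be the class $(0,1)$, and let $\mathcal B$ be the union of the classes $(\pm1,0)$. Put
$$R=\frac1\beta\ln\frac{Z(\mathcal A)}{Z(\mathcal B)}.$$
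The difference $p_j-p_i$ has the sign of $Z(\mathcal T\setminus\mathcal B)-Z(\mathcal B)$. Therefore
$$\mathbb E\Omega\ge c\,\mathbb P(R>0). \tag{12}$$

Let $\bar P$ be the law obtained from $P$ by replacing $z_i$ with an independent fair sign. A bar on $\mathbb P$ or $\mathbb E$ refers to patterns drawn from $\bar P$. From (1) we read off three facts.

- Under $\bar P$, the signs $z_i,z_j$ are fair, and independent of each other and of all other coordinates.
- Events invariant under $z\to-z$ have their uniform probability under $\bar P$.
- The difference $P-\bar P$ is odd in $z_i$, and
$$|P-\bar P|(z)\le2^{-N}\,\mathbb P_\eta(|J^0\cdot z+\eta|\le2). \tag{13}$$

In particular, $P$ and $\bar P$ are at total variation distance $O(N^{-1/2})$.

#### 2. The response to a change of the data

The next lemma says two things. Restoring the true link $i$ lowers $R$ by at most order $\alpha$. An equally large increase is obtained by biasing gene $j$ only on patterns near a decision boundary.

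Let $\phi(y)=1/(1+e^{-y})$, so that $\phi'(y+y')\le e^{|y'|}\phi'(y)$. Fix $\rho>0$. Draw $J^\circ$ from the Gibbs measure on $\mathcal B$, and put
$$\mathcal A^\circ=\{J\in\mathcal A:\ |J-J^\circ|\le\rho\sqrt N\},\qquad R^\circ=\frac1\beta\ln\frac{Z(\mathcal A^\circ)}{Z(\mathcal B)}\le R.$$

**Lemma 4.** *There are constants $C_1,c_1>0$ such that, for every real $s$, fixed $t>0$ and large $N$,*
$$\mathbb E\,\phi(R-s)\ge\bar{\mathbb E}\,\phi(R-s-C_1\alpha), \tag{14}$$
$$\bar{\mathbb E}\,\phi(R-s-c_1\alpha t)\ge\tfrac12\,e^{-Ct^2(1+\alpha\rho)}\,\big[\bar{\mathbb E}\,\phi(R^\circ-s)\big]^2. \tag{15}$$

*Proof.* Write $\langle\cdot\rangle_{\mathcal C}$ for the Gibbs average on $\mathcal C$ computed from the first $M-1$ patterns. Let $R_0$ and $R_0^\circ$ be the corresponding values of $R$ and $R^\circ$, with the same $J^\circ$.

The last pattern $z$ adds to $\beta^{-1}\ln Z(\mathcal C)$ the amount
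$$\beta^{-1}\ln\big[1-(1-e^{-\beta})\langle\theta_J(z)\rangle_{\mathcal C}\big]\in[-1,0]. \tag{16}$$
Since $\beta\le\beta_0$, its derivative with respect to $\langle\theta_J(z)\rangle_{\mathcal C}$ lies between $-C$ and $-c$. Since $L$ is odd, reversing $z_l$ changes $\theta_J(z)$ exactly when $J_l\neq0$ and $J\cdot z-J_lz_l=0$.

*Proof of (14).* Draw the patterns from $\bar P+t(P-\bar P)$, where $0\le t\le1$, and put $u(t,s)=\mathbb E_t\phi(R-s)$. Then
$$\partial_tu=M\,\mathbb E_t\sum_z(P-\bar P)(z)\,\phi(R(z)-s),$$
where $R(z)$ is the value of $R$ with last pattern $z$.

Pair each $z$ with the pattern in which $z_i$ is reversed. This reversal leaves $Z(\mathcal A)$ unchanged. By (16), it changes $\phi(R(z)-s)$ by at most
$$C\,\phi'(R_0-s)\,\langle\mathbf 1\{|J\cdot z|=1\}\rangle_{\mathcal B}.$$
For every $J\in\mathcal B$, (13) and Lemma 1(b) give
$$\sum_z|P-\bar P|(z)\,\mathbf 1\{|J\cdot z|=1\}\le C/N.$$
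As $|R-R_0|\le1$, we obtain
$$|\partial_tu|\le C_1\alpha\,\mathbb E_t\phi'(R-s)=-C_1\alpha\,\partial_su.$$
Hence $u(t,\,s+C_1\alpha(1-t))$ is non-decreasing in $t$, which proves (14).

*Proof of (15).* Put $\chi_\mu=\mathbf 1\{|J^\circ\cdot z^\mu|\le2\rho\sqrt N\}$. Neither the Gibbs measure on $\mathcal B$ nor $\chi_\mu$ involves coordinate $j$ of the patterns.

We may therefore define a law $Q_t$ as follows. All coordinates other than $j$, together with $J^\circ$, are distributed as under $\bar{\mathbb P}$. Given these, the signs $z_j^\mu$ are independent with means $t\chi_\mu/\sqrt N$.

For $v(t,s)=\mathbb E_{Q_t}\phi(R^\circ-s)$ we have
$$\partial_tv=\frac M{2\sqrt N}\,\mathbb E_{Q_t}\Big[\chi_M\big(\phi(R_+^\circ-s)-\phi(R_-^\circ-s)\big)\Big],$$
where $R^\circ_\pm$ corresponds to $z_j^M=\pm1$. Every $J\in\mathcal A^\circ$ has $J_j=1$; let $\tilde J$ be $J$ with this entry set to zero. By (16),
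$$\phi(R_+^\circ-s)-\phi(R_-^\circ-s)\ge c\,\phi'(R_0^\circ-s)\,\langle\mathbf 1\{\tilde J\cdot z^M=0\}\rangle_{\mathcal A^\circ}.$$

One pattern changes the Gibbs probability of $J^\circ$ by a factor between $e^{-\beta}$ and $e^\beta$. Given $J^\circ$ and the first $M-1$ patterns, the coordinates of $z^M$ other than $j$ thus have density at least $e^{-2\beta_0}$ with respect to $\bar P$. Furthermore, every $J\in\mathcal A^\circ$ satisfies
$$\bar P\big(\tilde J\cdot z=0,\ |J^\circ\cdot z|\le2\rho\sqrt N\big)\ge c/\sqrt N. \tag{17}$$
Indeed, the event is symmetric, so we may take $z$ uniform. Its first condition has probability at least $c/\sqrt N$. Given that condition, the second-moment matrix of $z$ has norm $(L-1)/(L-2)\le2$. Hence $J^\circ\cdot z=(J^\circ-\tilde J)\cdot z$ has second moment at most $2\rho^2N$, and Chebyshev's inequality proves (17).

Combining these estimates gives $\partial_tv\ge-c_1\alpha\,\partial_sv$, and so
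$$v(t,\,s+c_1\alpha t)\ge v(0,s). \tag{18}$$

It remains to remove the bias. The density $\Lambda$ of $Q_t$ with respect to $Q_0$ satisfies
$$\bar{\mathbb E}\Lambda^2\le\bar{\mathbb E}\exp\Big(\frac{t^2}N\sum_\mu\chi_\mu\Big).$$
For each fixed $J\in\mathcal S_L$, we have $\bar P(|J\cdot z|\le2\rho\sqrt N)\le C\rho$. By the exponential Markov inequality, more than $2C\rho M+2N$ patterns lie in this layer with probability at most $e^{-2N}$. A union bound over $3^N$ vectors extends this to $J^\circ$. Since always $\sum_\mu\chi_\mu\le\alpha N$, we obtain, for large $N$,
$$\bar{\mathbb E}\Lambda^2\le2e^{Ct^2(1+\alpha\rho)}.$$
Apply the Cauchy–Schwarz inequality to the left side of (18), and use $\phi^2\le\phi$ and $R^\circ\le R$. This gives (15). ∎

#### 3. Concentration of the ensemble

Inequality (15) is useful when the ensemble lies in a small ball. Put $C_2=C_1+1$. Let $\mathcal E$ be the event that the Gibbs measure on $\mathcal T$ has mass at most $\frac18e^{-C_2\beta\alpha}$ outside some ball of radius $\frac12\rho\sqrt N$.

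**Lemma 5.** *There are constants $C_3,C$ such that, for sufficiently small $\delta$, for $\rho=C_3\delta$ and for large $N$,*
$$\bar{\mathbb P}(\mathcal E)\ge e^{-C\alpha\delta}.$$

*Proof for $\delta=\delta_1$.* Write $\bar e(J)=\bar P(\theta_J=1)$. Lemma 1(a) remains valid for $\bar P$.

Let $\mathcal G$ be the event that, for all $J,J'\in\mathcal S_L$, the empirical frequencies of $\{\theta_J=1\}$ and $\{\theta_J=1,\theta_{J'}=0\}$ lie within $2/\sqrt\alpha$ of their $\bar P$-probabilities. By Hoeffding's inequality, $\mathcal G$ holds with high probability.

Fix an integer $m$. On $\mathcal G$ we modify the data in three steps.

1. Draw $J$ from the Gibbs measure $w$ on $\mathcal T$.
2. Remove $m$ patterns, chosen uniformly among those on which $J$ errs.
3. Replace them by independent samples from $\bar P(\,\cdot\mid\theta_J=0)$.

Let $w'$ be the new Gibbs measure, and put $Y=w'(J)/w(J)$. For $J'\in\mathcal T$, let $B(J')$ be the number of new patterns on which $J'$ errs plus the number of removed patterns on which it was correct. Then
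$$w'(J')=Y\,w(J')\,e^{-\beta B(J')}. \tag{19}$$
Summing over $J'$ shows that $Y\ge1$.

We claim that, with $\lambda=C/\sqrt\alpha$, every set $F$ of data sets satisfies
$$\mathbb E\big[Y;\ \mathcal G,\ \text{new data}\in F\big]\le e^{\lambda m}\,\bar{\mathbb P}(F). \tag{20}$$
Fix the new data and $J$. These determine the old energy $H$ of $J$, and on $\mathcal G$ we have $|H/M-\bar e(J)|\le2/\sqrt\alpha$. The factor $Y$ replaces $w(J)$ by $w'(J)$. Now sum over the positions and values of the removed patterns. The result is at most the $\bar{\mathbb P}$-probability of the new data, times $w'(J)$, times
$$\Big(\frac{\bar e(J)}{1-\bar e(J)}\Big)^m\binom{M-H+m}m\Big/\binom Hm.$$
Since $c\le\bar e(J)\le1-c$, this factor is at most $e^{\lambda m}$ for large $N$. Summing over $J$ and $F$ proves (20).

Call $J'$ *far* if $|J'-J|>\frac12\rho\sqrt N$. By Lemma 1(a), a far vector disagrees with $J$ with probability at least $\rho/7$.

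Given $J$ and old data in $\mathcal G$, the variable $B(J')$ is the sum of a binomial and an independent hypergeometric variable, each with $m$ trials. For far $J'$, their success probabilities add up to at least $\rho/7-2/\sqrt\alpha\ge\rho/14$, provided $C_3\ge28$. Sampling without replacement does not increase exponential moments [16]. Hence
$$\mathbb E\,e^{-\beta B(J')}\le e^{-c_2\beta\rho m}.$$

Apply Markov's inequality to this bound, and to (20) with $F$ the set of all data. With probability at least $1/3$, the event $\mathcal G$ holds together with
$$Y\le4e^{\lambda m},\qquad \sum_{J'\ {\rm far}}w(J')\,e^{-\beta B(J')}\le4e^{-c_2\beta\rho m}.$$
Since $\beta\rho\ge C_3/\sqrt\alpha$, a large $C_3$ ensures $c_2\beta\rho\ge2\lambda$. By (19), the far vectors then have $w'$-mass at most $16e^{-c_2\beta\rho m/2}$.

Take $m=\lceil C_4\alpha/\rho\rceil$ with $C_4$ large. As $\beta\alpha\ge1$, the new data lie in $\mathcal E$. Now (20) and $Y\ge1$ give $\bar{\mathbb P}(\mathcal E)\ge\frac13e^{-\lambda m}$. Finally, $\lambda m\le C\alpha^{3/4}\le C\alpha\delta_1$.

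*Proof for $\delta=\delta_2$.* We show that $\bar{\mathbb P}(\mathcal E)\to1$, using the ball centred at $J^*$.

First draw the patterns from $P$, and apply Lemma 3 with $\varepsilon=0.01$. For large $N$ we have $|L-K|\le\delta^2N$. Vectors outside the ball have cost $d>d_0:=C_3^2\delta^2N/4$.

Suppose $d_0<d\le\varepsilon_0N$. Since $\delta\ge(\ln\alpha)/\alpha$,
$$\frac{\tau\,\hat a\,n\,\ell(n)}{(bd)^2}\le\frac{C\,\ell(d)}{\alpha\sqrt{d/N}}\le\frac{C'}{C_3}.$$
For large $C_3$, Lemma 3(a) thus gives $H\ge E_L+0.98\,bd$. The number of vectors of cost $d$ is at most
$$(2eN/d)^d\le\delta^{-2d}\le e^{0.8\,\beta bd},$$
where the last step uses $\delta\ge e^{-\beta\alpha/(5\pi\Delta)}$. On the other hand, with high probability,
$$H(J_L)=E_L+b|L-K|+o(N)\le E_L+0.01\,bd_0.$$
The vectors with $d_0<d\le\varepsilon_0N$ therefore have total weight exponentially small in $N$, relative to $e^{-\beta H(J_L)}$. By Lemma 3(c), the same holds for those with $d>\varepsilon_0N$, because $\beta\alpha$ is large.

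The set $\mathcal T$ contains a vector differing from $J_L$ at a bounded number of genes. By Lemma 1(a), its energy is $H(J_L)+o(N)$ with high probability. Finally, the data under $P$ and $\bar P$ can be coupled so that on average $O(\sqrt N)$ patterns differ. This changes all energies by $o(N)$, which preserves the exponentially small mass outside the ball. ∎

#### 4. Proof of Theorem 3

Put $q=\bar{\mathbb P}(\mathcal E)$. Signed permutations of the coordinates $i,j$ preserve $\bar P$ and $\mathcal E$, and permute the four classes of $\mathcal T$ transitively. So with probability at least $q/4$, the event $\mathcal E$ holds and $\mathcal A$ has Gibbs mass at least $1/4$ in $\mathcal T$.

On this event, either $R\ge C_2\alpha$, or $\mathcal B$ has mass at least $\frac14e^{-C_2\beta\alpha}$. In the second case, $J^\circ$ falls in the ball with probability at least $1/2$. The set $\mathcal A^\circ$ then has mass at least $1/8$, so $R^\circ\ge-\beta^{-1}\ln8\ge-3\alpha$. Consequently,
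$$\bar{\mathbb P}(R\ge C_2\alpha)\ge q/8\qquad\text{or}\qquad\bar{\mathbb P}(R^\circ\ge-3\alpha)\ge q/16.$$
In the second alternative, apply (15) with $s=-3\alpha$ and $t=(C_2+3)/c_1$. With Lemma 5, both alternatives give
$$\bar{\mathbb E}\,\phi(R-C_2\alpha)\ge e^{-C_5\alpha\delta}.$$
By (14) with $s=\alpha$, the same bound holds for $\mathbb E\,\phi(R-\alpha)$. Since $\phi(R-\alpha)\le\mathbf 1\{R>0\}+e^{-\alpha}$,
$$\mathbb P(R>0)\ge e^{-C_5\alpha\delta}-e^{-\alpha}\ge\tfrac12e^{-C_5\alpha\delta},$$
provided $\delta_0\le1/(2C_5)$. Together with (12), this proves the theorem. ∎

## V. Conclusion and outlook

We have compared collective and pairwise inference on large unfeasible data sets. Pair correlations improve exponentially with $\alpha$. Ground states improve at best like $(\ln\alpha/\alpha)^2$, and the Gibbs marginals have no exponential rate at any fixed positive temperature.

Theorem 3 also restricts every rule for adapting the parameters to the amount of data. Suppose a choice $\beta(\alpha)\le\beta_0$, $\nu(\alpha)\ge\nu_0$ achieves an exponentially small prediction error. Then $\beta=O(\alpha^{-1/2})$. If in addition $\nu\to\kappa$, then $\beta=O(1/\alpha)$. The ensemble must thus be heated as data accumulate. Unless the temperature grows at least linearly in $\alpha$, the dilution cannot converge to the true one.

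This does not contradict the exponential decay reported in [4], which was computed at $\nu=0.04$, $\kappa=0.05$ and zero entropy. A heuristic random-energy estimate, not proved here, places the zero-entropy point at $\beta$ of order $\alpha^{-1/2}$ for such a dilution, just outside the range of Theorem 3. At the true dilution it gives $\beta\simeq6\pi\Delta(\ln\alpha)/\alpha$, inside the power-law range. This suggests that the slight over-dilution in [4] is essential to that exponential decay.

Several questions remain. We have not proved that the ensemble wins in the remaining parameter range, and we do not claim that the exponents in Theorem 3 are optimal. That theorem also leaves out unbounded $\beta$. Finally, BP need not reproduce the exact marginals at low temperature, and it would be interesting to know whether it can then rank genes better than the marginals it is meant to compute.
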